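# Estimation of Sobolev-type energy functionals on a moving sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sobolev energy of order $r$ of a density on $\mathbb S^d$ does not depend on the orientation of the sphere. We ask how well it can be estimated when the sphere turns in an unknown way during sampling. For a density of Sobolev smoothness $s>r$ and a motion of Hölder regularity $\beta$, the minimax root mean squared error is of order
$$n^{-1/2}+n^{-4\beta/(4\beta+1)}+n^{-4(s-r)/(4s+d+1/\beta)},$$
apart from one boundary case in which our bounds differ by a logarithm. Where the last term dominates, quadratic estimators are optimal if and only if $\beta\le1$. In the same zone, adaptation to $(s,\beta)$ is free for $\beta>1/d$ and costs a logarithmic factor for $\beta<1/d$. The adaptive rates are attained by maximizing penalized needlet energies over candidate motions. An unknown steady spin already raises the minimax rate by a logarithmic factor in the nonparametric zone.

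## 1. Introduction

Integrated squared derivatives are basic examples of nonlinear functionals of a density. On the sphere their natural form is
$$T_r(f)=\big\|(-\Delta_{\mathbb S^d})^{r/2}f\big\|_{L^2}^2,\qquad r\ge0 .$$
Durastanti [9] estimates $T_r(f)$ by split-sample needlet statistics with a data-driven resolution level. That paper stresses two features of the problem: it is rotation invariant, and it calls for no nonlinear methods.

All observations in [9] are recorded in one fixed coordinate system, although the target does not refer to any. We ask what happens when the coordinates move, as they do for a detector whose attitude drifts. We observe time-stamped points
$$(t_i,Y_i),\qquad Y_i=\gamma(t_i)X_i,\qquad X_i\sim f,$$
where the path $\gamma:[0,1]\to SO(d+1)$ is unknown. Neither $f$ nor $\gamma$ is identifiable, but $T_r(f)$ is.

Without motion, the classical rate for integrated squared derivatives is $n^{-1/2}+n^{-4(s-r)/(4s+d)}$, and quadratic estimators attain it [4, 7]. Adaptation in the nonparametric zone costs a logarithmic factor [10]; see also [14, 19]. The exponent stated in [9] differs from the classical one. We use the classical rate as the benchmark and rely on no risk bound from [9].

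Each of these conclusions changes under motion.

- A motion of regularity $\beta$ adds $1/\beta$ to the dimension. Estimation at rate $n^{-1/2}$ is possible if $\beta>1/4$ and $s\ge2r+(d+1/\beta)/4$, and impossible if $\beta<1/4$ or the second condition fails.
- Quadratic estimators cannot reduce the effective dimension below $d+1$, however smooth the motion. This gap occurs on Sobolev balls, unlike the one caused by sparsity in [6].
- The logarithmic price of adaptation disappears when $\max(1/d,1/4)<\beta<\infty$, and is unavoidable for rougher motions.

Maximizing an energy to undo an unknown distortion is an old idea in optics [20], and Sobolev-type energies serve this purpose for event cameras [12]. The closest statistical work is that of Hartmann et al. [15], which builds on [13]. It estimates a *parametric* drift of a fixed planar image by maximizing a truncated $L^2$ energy, and leaves nonparametric drifts to later research. Multi-reference alignment [2, 8] concerns recovery of a signal under independent rotations. To our knowledge, minimax estimation of the energy itself under an unknown motion has not been considered.

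Section 2 describes needlet energies and classes of motions. Section 3 gives the minimax rates, and Section 4 treats adaptation. Section 5 illustrates the rates. The proofs are in Section 6.

## 2. Sobolev energies and motions of the sphere

The sphere carries its uniform probability measure. For a matrix, $\|\cdot\|$ is the operator norm. For a random variable, $\|W\|_{\mathbb P}=(\mathbb EW^2)^{1/2}$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed parameters of the model but not on $n$ or the resolution level.

### 2.1. Needlet decomposition of the energy

Let $\Pi_\ell$ project onto the spherical harmonics of degree $\ell$, and let $e_\ell=\ell(\ell+d-1)$. We write
$$T_r(f)=\sum_{\ell\ge1}e_\ell^r\|\Pi_\ell f\|_2^2,$$
which for $r=0$ omits a known constant. Fix a smooth window $b$ supported in $[1/2,2]$ with $\sum_{j\ge0}b^2(\ell/2^j)=1$ for $\ell\ge1$. Set
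$$K_j=\sum_{\ell\ge1}b^2(\ell/2^j)e_\ell^r\,\Pi_\ell,\qquad \|g\|_{(j)}^2=\langle K_jg,g\rangle,\qquad E_j=\|f\|_{(j)}^2 .$$
In the notation of [9], $K_j$ has kernel $\sum_k\psi^{(r)}_{j,k}(x)\psi^{(r)}_{j,k}(x')$. It commutes with the action $(Rg)(x)=g(R^{-1}x)$ of rotations. Moreover,
$$T_r(f)=\sum_jE_j,\qquad \sum_j4^{j(s-r)}E_j\lesssim T_s(f).\tag{1}$$
The localization theorem of [21], applied to the multiplier $4^{-jr}b^2(\ell/2^j)e_\ell^r$, gives
$$|K_j(x,x')|\lesssim4^{jr}\Phi_j(x,x'),\qquad \Phi_j(x,x')=2^{jd}\big(1+2^j\operatorname{dist}(x,x')\big)^{-d-1}.\tag{2}$$

### 2.2. Classes of motions

A *motion* is a continuous map $\gamma:[0,1]\to SO(d+1)$. Fix $V>0$. For $0<\beta<\infty$, write $\beta=k+\beta'$ with $k$ an integer and $0<\beta'\le1$. The class $\Gamma_\beta$ consists of the motions whose derivatives of orders $1,\dots,k$ are bounded by $V$ and whose $k$-th derivative is $\beta'$-Hölder with constant $V$.

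The class $\Gamma_\infty$ consists of the *steady spins* $t\mapsto e^{t\Omega}R$, with $\Omega$ skew-symmetric, $\|\Omega\|\le V$ and $R\in SO(d+1)$.

**Lemma 2.1 (A dictionary of motions).** *There are a countable set $\mathcal D$ of motions, containing the constant motion $\mathrm{Id}$, and weights $H\ge0$ with $\sum_{\eta\in\mathcal D}e^{-H(\eta)}\le1$, both depending only on $d$, with the following property. For every $\gamma\in\Gamma_\beta$ and $0<\delta\le1$, some $\eta\in\mathcal D$ satisfies*
$$\sup_t\|\gamma(t)-\eta(t)\|\le4\delta,\qquad H(\eta)\lesssim\begin{cases}\delta^{-1/\beta},&\beta<\infty,\\ \log(2/\delta),&\beta=\infty.\end{cases}$$

## 3. Estimation under an unknown motion

### 3.1. Statistical model

The times $t_i$ are uniform on $[0,1]$, the points $X_i$ have density $f$, and all are independent. We observe $(t_i,\gamma(t_i)X_i)$ for $i\le n$. We take $n=2m$ even and large. For $M>1$ and $M'>0$, let
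$$\mathcal F_s=\{f\text{ a density}:\ f\le M,\ T_s(f)\le M'\},\qquad s>r,$$
$$\mathcal R_n(\widehat T;s,\beta)=\sup_{f\in\mathcal F_s,\ \gamma\in\Gamma_\beta}\big\|\widehat T-T_r(f)\big\|_{\mathbb P}.$$
The rates involve the exponents
$$\mu=\frac{4\beta}{4\beta+1},\qquad \nu=\frac{4(s-r)}{4s+d+1/\beta},$$
with $\mu=1$ and $1/\beta=0$ for $\beta=\infty$. They coincide exactly when $s=r+1+\beta(d+4r)$.

We write $O_\alpha$ for the rotation by angle $\alpha$ in the $(x_1,x_2)$-plane, and $f_u(x)=1+ux_1$.

**Remark (The time stamps are needed).** If $f=f_u$ and $\gamma(t)=O_{\omega(t-1/2)}$, then $Y_i$ has density $f_{u'}$ with $u'=u\sin(\omega/2)/(\omega/2)$. Hence no estimator based on the $Y_i$ alone is consistent throughout the model.

### 3.2. Construction of aligned statistics

An *alignment* is a pair $\mathfrak a=(N,\eta)$, where $N\ge1$ is an integer and $\eta$ is a motion. We undo $\eta$, cut $[0,1]$ into $N$ equal intervals, and compare only observations in the same interval. At level $j$, put
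$$W_i=(t_i,\eta(t_i)^{-1}Y_i),\qquad D=N2^{jd},$$
$$\mathbb K\big((t,x),(t',x')\big)=4^{-jr}N\,\mathbf 1\{\lceil Nt\rceil=\lceil Nt'\rceil\}\,K_j(x,x'),$$
$$U_j(\mathfrak a)=\frac{4^{jr}}{m^2}\sum_{i\le m<i'}\mathbb K(W_i,W_{i'}).$$
For $\mathfrak a=(1,\mathrm{Id})$, this is the $j$-th term of the estimator in [9].

Let $R(t)=\eta(t)^{-1}\gamma(t)$. The $W_i$ have density $F(t,\cdot)=R(t)f$ on $[0,1]\times\mathbb S^d$. Let $\bar F$ be the average of $F$ over each time interval. Define
$$v_j^2(\mathfrak a)=\int_0^1\|F(t)-\bar F(t)\|_{(j)}^2\,dt,\qquad \Lambda_j=\frac2n\sum_{i\le n}\big(K_jf(X_i)-E_j\big),$$
and define a remainder by
$$U_j(\mathfrak a)=E_j-v_j^2(\mathfrak a)+\Lambda_j+\mathrm{rem}_j(\mathfrak a).\tag{3}$$
Note that $\Lambda_j$ does not depend on the alignment.

### 3.3. Bias–variance tradeoff and minimax rates

**Proposition 3.1 (Misalignment only loses energy).** *Let $f\le M$.*

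*(i) $\mathbb EU_j(\mathfrak a)=E_j-v_j^2(\mathfrak a)$.*

*(ii) If, on each interval, $R(t)$ stays within $\delta$ of a fixed rotation, then $v_j^2(\mathfrak a)\le4^{j+1}\delta^2E_j$.*

*(iii) $\|\mathrm{rem}_j(\mathfrak a)\|_{\mathbb P}\le v_j^2(\mathfrak a)+C4^{jr}\sqrt D/n$.*

**Theorem 3.2 (Minimax rates).** *Let $d\ge1$ and $s>r\ge0$. For $0<\beta<\infty$,*
$$\inf_{\widehat T}\mathcal R_n(\widehat T;s,\beta)\asymp n^{-1/2}+n^{-\mu}+n^{-\nu},$$
*except that, when $\mu=\nu\le1/2$, the upper bound carries an extra factor $\log n$. For steady spins,*
$$\inf_{\widehat T}\mathcal R_n(\widehat T;s,\infty)\asymp n^{-1/2}+\big(\sqrt{\log n}/n\big)^{\nu}.$$

The term $n^{-\nu}$ comes from fine structure smeared by the motion. The term $n^{-\mu}$ comes from coarse structure damped by rapid jitter, and is present even for analytic $f$.

An estimator has *degree at most $k$* if it is a sum of square-integrable functions, each depending on at most $k$ observations.

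**Theorem 3.3 (Estimators of bounded degree).** *For $\beta\le1$, the upper bound of Theorem 3.2 is attained by an estimator of degree two. For every $\beta\in(0,\infty]$ and every integer $q\ge1$, every estimator of degree at most $2q+1$ satisfies*
$$\mathcal R_n(\widehat T;s,\beta)\gtrsim n^{-4(s-r)/(4s+d+1/q)} .$$

Thus, if $\nu\le1/2$, quadratic estimators lose a power of $n$ for every $\beta>1$. For steady spins with $\nu\le1/2$, so do estimators of any fixed degree.

## 4. Adaptive choice of the alignment

### 4.1. Selection by penalized maximization

By Proposition 3.1(i), every alignment underestimates $E_j$ on average. We therefore take a penalized maximum, as Laurent and Massart [19] do for projection spaces. A motion that piles observations on top of each other can inflate $U_j$, so we exclude such motions first.

Let $\Phi$ be defined like $\mathbb K$, with $\Phi_j$ in place of $4^{-jr}K_j$. Put $A=8r+8$ and $\kappa=1+D(\log n)/n$. An alignment is *spread* at level $j$ if
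$$\sup_z\frac1m\sum_{i\le m}\Phi(W_i,z)\le C_1\kappa .$$
This condition is observable.

**Lemma 4.1 (Fluctuations of spread alignments).** *There are constants $C_1,C$, depending only on $d,r,M$ and the window, such that the following hold for every $f\le M$, every motion $\gamma$, and every fixed $(j,\mathfrak a)$ with $D\le n^2$.*

*(i) The alignment is spread with probability at least $1-n^{-A}$.*

*(ii) For all $y\ge1$,*
$$\mathbb P\Big(\mathfrak a\text{ is spread and }|\mathrm{rem}_j(\mathfrak a)|>v_j^2(\mathfrak a)+C4^{jr}\frac{\sqrt{Dy}+\kappa y}{n}\Big)\le Ce^{-y}.$$

For $\eta\in\mathcal D$, set $y(\eta)=H(\eta)+A\log n$. Call $(N,\eta)$ *admissible* at level $j$ if $\eta\in\mathcal D$ and $D\,y(\eta)\le(n/\log n)^2$. Only finitely many triples $(j,N,\eta)$ are admissible. With $C_0$ a large constant depending on $d,r,M$ and the window, define
$$\mathrm{pen}_j(\mathfrak a)=C_04^{jr}\,\frac{\sqrt{D\,y(\eta)}+y(\eta)}{n},$$
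$$\widehat E_j=0\vee\max_{\mathfrak a\text{ admissible and spread}}\big\{U_j(\mathfrak a)-2\,\mathrm{pen}_j(\mathfrak a)\big\},\qquad \widetilde T_r=\sum_{j\ge0}\widehat E_j .$$
An empty maximum is $-\infty$. The estimator does not use $s$, $\beta$, $M'$ or $V$.

### 4.2. Adaptive risk bounds

**Proposition 4.2 (Oracle inequality).** *Let $f\in\mathcal F_s$, let $\gamma$ be any motion, and let $\mathfrak a_0,\dots,\mathfrak a_J$ be deterministic alignments, admissible at levels $0,\dots,J$. Then*
$$\Big\|\widetilde T_r-T_r(f)-\sum_{j\le J}\Lambda_j\Big\|_{\mathbb P}\le\sum_{j\le J}\big(2v_j^2(\mathfrak a_j)+3\,\mathrm{pen}_j(\mathfrak a_j)\big)+\sum_{j>J}E_j+\frac Cn .$$

Let $\lambda_n=1$ if $1/d<\beta<\infty$, and $\lambda_n=\log n$ otherwise. Set
$$\psi_n(s,\beta)=n^{-1/2}+\big(\sqrt{\log n}/n\big)^{\mu}+\big(\sqrt{\lambda_n}/n\big)^{\nu}.$$

**Theorem 4.3 (Adaptation and its price).**

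*(i) For all $s>r$ and $\beta\in(0,\infty]$, $\mathcal R_n(\widetilde T_r;s,\beta)\lesssim\psi_n(s,\beta)$, with an extra factor $\log n$ when $\mu=\nu\le1/2$.*

*(ii) If $\min(\mu,\nu)>1/2$, then for each $f\in\mathcal F_s$ and $\gamma\in\Gamma_\beta$,*
$$\sqrt n\big(\widetilde T_r-T_r(f)\big)\Rightarrow\mathcal N\big(0,\,4\operatorname{Var}[(-\Delta_{\mathbb S^d})^rf(X_1)]\big).$$

*(iii) Suppose that $\|\widehat T-T_r(f_u)\|_{\mathbb P}\lesssim n^{-1/2}$ when $\gamma=\mathrm{Id}$, uniformly over $0\le u\le\min(1/2,M-1)$. Then $\mathcal R_n(\widehat T;s,\beta)\gtrsim\psi_n(s,\beta)$ whenever $\min(\mu,\nu)<1/2$ and $\beta\ne1/d$.*

The hypothesis of (iii) holds for every estimator that attains the minimax rate on all sufficiently smooth classes.

**Remark (The threshold $\beta=1/d$).** At the finest relevant level $J$, the motion must be known to accuracy $2^{-J}$. This means searching among $e^{Ch}$ paths, where $h=2^{J/\beta}$. The search costs $\sqrt{2^{Jd}h}+h$ and absorbs the $\log n$ in $y(\eta)$. Cutting time into $h$ intervals costs $\sqrt{2^{Jd}h}$, but does not absorb the logarithm. The two costs agree when $h\le2^{Jd}$.

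**Remark (What is not settled).** We do not determine the power of the logarithm when $\mu=\nu\le1/2$. Nor do we determine the price of adaptation when $\beta=1/d$ or $\min(\mu,\nu)=1/2$. The maximization defining $\widetilde T_r$ is exhaustive, and we claim no efficient algorithm for it.

## 5. Illustration of the rates

Take $d=2$, $r=1$ and $s=5/2$, one of the settings displayed in [9]. The classical rate without motion is then $n^{-1/2}$. The theorems give the following orders for the root mean squared error.

| Motion | Minimax rate | Adaptive rate | Degree two is optimal |
|---|---|---|---|
| steady spin | $n^{-1/2}(\log n)^{1/4}$ | the same | no |
| $\beta=2$ | $n^{-12/25}$ | the same | no |
| $\beta=1$ | $n^{-6/13}$ | the same | yes |
| $\beta=1/3$ | $n^{-2/5}$ | $n^{-2/5}(\log n)^{1/5}$ | yes |
| $\beta=1/24$ | $n^{-1/7}$ | $n^{-1/7}(\log n)^{1/14}$ | yes |

## 6. Proofs

Besides the inequalities of Hoeffding and Bernstein, we use Freedman's inequality [11]. It states that a martingale started at zero, with increments bounded by $b_0$ and predictable variation at most $v_0$, ever reaches $x>0$ with probability at most $\exp\{-x^2/(2v_0+2b_0x)\}$.

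### 6.1. Upper bounds

**Proof of Lemma 2.1.** For integers $p,k,h\ge1$, let $\mathcal C_{p,k,h}$ be the set of motions within uniform distance $2^{-k}$ of a matrix-valued function of $C^p$ norm at most $2^{-k}h^p$. By [17], the unit ball of $C^p[0,1]$ is covered by $\exp(C_p\epsilon^{-1/p})$ uniform balls of radius $\epsilon\le1$. Hence $\mathcal C_{p,k,h}$ contains a $4\cdot2^{-k}$-net with at most $e^{C_ph}$ elements, after enlarging $C_p$. Give these elements the weight $C_ph+p+k+h+1$.

The steady spins with $\|\Omega\|\le2^k$ have a $2^{-k}$-net with at most $e^{Ck}$ elements. Give these the weight $(C+1)k$, and give $\mathrm{Id}$ the weight $2$. A motion listed several times receives its least weight. Then $\sum e^{-H}\le1$, and the claim for $\beta=\infty$ follows.

For $\beta<\infty$, take $p=\lceil\beta\rceil$ and $2^{-k}<\delta\le2^{1-k}$. Extend $\gamma$ to $\mathbb R$ and convolve it with a kernel of order $p$ and bandwidth $u$. The error is at most $Cu^\beta$, and the $C^p$ norm is at most $Cu^{\beta-p}$. Choosing $Cu^\beta=2^{-k}$ shows that $\gamma\in\mathcal C_{p,k,h}$ with $h=\lceil1/u\rceil\lesssim\delta^{-1/\beta}$. ∎

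**Proof of Proposition 3.1.** By (2), $|\mathbb K|\lesssim\Phi\le D$ and $\int\Phi(z,z')\,dz'\lesssim1$. Therefore $\mathbb K$ is bounded on $L^2$ and on $L^\infty$, and $\|\mathbb K(z,\cdot)\|_2^2\lesssim D$.

(i) The mean is $4^{jr}\langle\mathbb KF,F\rangle=\int\|\bar F(t)\|_{(j)}^2dt$. Rotation invariance gives $\|F(t)\|_{(j)}^2=E_j$, and Pythagoras' theorem gives the claim.

(ii) A rotation $R$ acts unitarily on the harmonics of degree $\ell$, with eigenvalues that are products of $\ell$ eigenvalues of $R$. Thus $\|(R-R')\Pi_\ell f\|_2\le\ell\|R-R'\|\,\|\Pi_\ell f\|_2$. Now use $\ell\le2^{j+1}$ and the fact that the average $\bar F$ minimizes the mean squared distance on each interval.

(iii) Let $P$ be the law of $W_1$, and let $P_1,P_2$ be the empirical measures of the two half-samples. Put
$$g=\mathbb KF,\qquad G=\frac1m\sum_{i\le m}\big(\mathbb K(W_i,\cdot)-g\big),\qquad \varphi(t,\cdot)=K_j\big(\bar F(t)-F(t)\big).$$
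Since $K_j$ commutes with rotations, $4^{jr}g(W_i)=K_jf(X_i)+\varphi(W_i)$. Expanding $U_j=4^{jr}P_2(g+G)$ and using $PG=(P_1-P)g$, we obtain
$$\mathrm{rem}_j=(P_1+P_2-2P)\varphi+4^{jr}(P_2-P)G.\tag{4}$$
Since $F\le M$,
$$P\varphi^2\lesssim4^{jr}v_j^2,\qquad\|\varphi\|_\infty\lesssim4^{jr}.\tag{5}$$
The first term of (4) therefore has norm at most $C2^{jr}v_j/\sqrt n\le v_j^2+C4^{jr}/n$. Conditioning on the first half-sample gives $\mathbb E[((P_2-P)G)^2]\le M\,\mathbb E\|G\|_2^2/m\lesssim D/n^2$. ∎

**Proof of Lemma 4.1.** (i) Moving $z$ by $2^{-j}$ in space, within one time interval, changes $\Phi(W_i,z)$ by a bounded factor. It therefore suffices to consider $CD\le Cn^2$ points $z$. At each of them, the summands lie in $[0,D]$ and have bounded mean. Bernstein's inequality and a union bound give the claim.

(ii) By (5) and Bernstein's inequality, the first term of (4) is at most $v_j^2+C4^{jr}y/n$ in absolute value, with probability at least $1-2e^{-y}$.

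For the second term, set $\xi_i=\mathbb K(W_i,\cdot)-g$ and $S_k=\sum_{i\le k}\xi_i$. Always $\|\xi_i\|_2^2\le C_2D$. If $\mathfrak a$ is spread, then $\|S_k\|_\infty\le C_2m\kappa$ for all $k\le m$. Write
$$\|S_k\|_2^2=\sum_{i\le k}\|\xi_i\|_2^2+2\sum_{i\le k}\langle S_{i-1},\xi_i\rangle,\qquad \langle S_{i-1},\xi_i\rangle=(\mathbb KS_{i-1})(W_i)-P(\mathbb KS_{i-1}).$$
The last sum is a martingale. Let $\Upsilon=C_3m(D+\kappa y)$ with $C_3\ge2C_2$. Stop at the first $k$ for which $\|S_k\|_2^2>\Upsilon$ or $\|S_k\|_\infty>C_2m\kappa$.

The stopped martingale has increments bounded by $Cm\kappa$ and predictable variation at most $Cm\Upsilon$. If $\mathfrak a$ is spread and $\|S_m\|_2^2>\Upsilon$, it reaches $\Upsilon/4$. By Freedman's inequality, this has probability at most $\exp(-c\Upsilon/(m\kappa))\le e^{-y}$ for $C_3$ large.

Outside this event, a spread alignment has $\|G\|_2^2\lesssim(D+\kappa y)/n$ and $\|G\|_\infty\lesssim\kappa$. Bernstein's inequality for the second half-sample then gives $|(P_2-P)G|\lesssim(\sqrt{Dy}+\kappa y)/n$, with conditional probability at least $1-2e^{-y}$. ∎

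**Proof of Proposition 4.2.** Admissibility gives $D\le n^2$ and $\kappa y\le y+\sqrt{Dy}$ for $y=y(\eta)$. There are at most $2n^2$ pairs $(j,N)$ with $D\le n^2$. For $C_0$ large, the following therefore hold simultaneously with probability at least $1-Cn^{2-A}$:

- $|\mathrm{rem}_j(\mathfrak a)|\le v_j^2(\mathfrak a)+\mathrm{pen}_j(\mathfrak a)$ for all admissible spread $\mathfrak a$;
- $\mathfrak a_0,\dots,\mathfrak a_J$ are spread;
- $|\Lambda_j|\le E_j+\mathrm{pen}_j(\mathfrak a)$ for all admissible $\mathfrak a$.

The first two follow from Lemma 4.1 and $\sum e^{-H}\le1$. The third follows from Bernstein's inequality, since $\mathbb E[(K_jf(X_1))^2]\lesssim4^{jr}E_j$ and $\|K_jf\|_\infty\lesssim4^{jr}$.

On this event, (3) shows that every admissible spread alignment satisfies
$$E_j+\Lambda_j-2v_j^2-3\,\mathrm{pen}_j\ \le\ U_j-2\,\mathrm{pen}_j\ \le\ E_j+\Lambda_j-\mathrm{pen}_j\ \le\ 2E_j .$$
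Hence $|\widehat E_j-E_j|\le E_j$ for all $j$. For $j\le J$ we also have $\widehat E_j\le(E_j+\Lambda_j)_+\le E_j+\Lambda_j+\mathrm{pen}_j(\mathfrak a_j)$, so
$$|\widehat E_j-E_j-\Lambda_j|\le2v_j^2(\mathfrak a_j)+3\,\mathrm{pen}_j(\mathfrak a_j).$$
Sum these bounds over $j$.

A spread alignment always has $|U_j|\lesssim4^{jr}\kappa$. Off the event, the error is therefore $O(n^{4r+2})$, which contributes $O(n^{4r+2+(2-A)/2})=O(1/n)$. ∎

**Proof of the upper bounds in Theorems 3.2 and 3.3, and of Theorem 4.3(i)–(ii).** Put $a=s-r$. Given a target accuracy $n^{-3/5}\le\varrho\le n^{-c}$, let $J$ be the least integer with $4^{-Ja}\le\varrho$. Then $J\asymp\log n$. For $j\le J$, set
$$\delta_j=2^{-j-(J-j)a},\qquad h_j=\delta_j^{-1/\beta},\qquad w_j=4^{jr}\sqrt{2^{jd}h_j}\,/\,n .$$
We use two kinds of alignment at level $j$:

(A) $N=1$, with $\eta$ given by Lemma 2.1 for $\delta=\delta_j$;

(B) $N=\lceil h_j\rceil$ and $\eta=\mathrm{Id}$, when $\beta\le1$.

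For any choice of these, Proposition 3.1(ii) and (1) give
$$\sum_{j\le J}v_j^2+\sum_{j>J}E_j\lesssim4^{-Ja}\sum_j4^{ja}E_j\lesssim\varrho.\tag{6}$$
The sequence $w_j$ is geometric. Its ratio $2^{2r+d/2+(1-a)/(2\beta)}$ equals one exactly when $\mu=\nu$. Let $\ell_n=\log n$ in that case and $\ell_n=1$ otherwise. Then
$$\sum_{j\le J}w_j\lesssim\ell_n(w_0+w_J),\qquad w_0\asymp\varrho\,\frac{\varrho^{-1/\mu}}n,\qquad w_J\asymp\varrho\,\frac{\varrho^{-1/\nu}}n.\tag{7}$$
The linear term satisfies
$$\Big\|\sum_{j\le J}\Lambda_j\Big\|_{\mathbb P}\lesssim n^{-1/2}\Big\|\sum_{j\le J}K_jf\Big\|_2\lesssim n^{-1/2}\big(1+2^{J(2r-s)}\big)\lesssim n^{-1/2}+\varrho+w_J,\tag{8}$$
because $n^{-1/2}2^{J(2r-s)}\le4^{-Ja}+4^{Jr}/n$.

*The quadratic estimator.* Let $\beta\le1$ and $\varrho=n^{-3/5}+n^{-\mu}+n^{-\nu}$. Take $\widehat T=\sum_{j\le J}U_j(\mathfrak a_j)$ with alignments of kind (B). By Proposition 3.1(iii) and (6)–(8), its risk is $O(n^{-1/2}+\ell_n\varrho)$. If $\mu=\nu>1/2$, then $\ell_n\varrho=o(n^{-1/2})$. This proves the upper bounds of Theorems 3.2 and 3.3 for $\beta\le1$.

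*The adaptive estimator.* Now take
$$\varrho=n^{-3/5}+(\sqrt{\log n}/n)^\mu+(\sqrt{\lambda_n}/n)^\nu,$$
so that $\sqrt{\log n}\,w_0+\sqrt{\lambda_n}\,w_J\lesssim\varrho$. We claim that the alignments can be chosen with
$$\sum_{j\le J}\mathrm{pen}_j(\mathfrak a_j)\lesssim\ell_n\varrho.\tag{9}$$
For finite $\beta$ we have $h_j\ge n^c$. Hence kind (A) has $\mathrm{pen}_j\lesssim w_j+4^{jr}h_j/n$, and kind (B) has $\mathrm{pen}_j\lesssim\sqrt{\log n}\,w_j$. There are four cases.

1. If $\beta\le1/d$, use (B) at every level and apply (7).

2. If $1/d<\beta\le1$, use (A) when $h_j\le2^{jd}$, which gives $\mathrm{pen}_j\lesssim w_j$. Use (B) at the remaining levels, which satisfy $j<Ja/(a+d\beta-1)=(1-c)J$. If $w_j$ is nonincreasing, these levels contribute $O(\ell_n\sqrt{\log n}\,w_0)$. If it is increasing, they contribute $O(n^{-c}w_J)$.

3. If $1<\beta<\infty$, use (A) at every level. The sequence $4^{jr}h_j/n$ is geometric. Its first term is of order $\varrho^{-1/(2\beta)}/n\le n^{-7/10}$, and its last is $w_J2^{-J(d-1/\beta)/2}$. Both are $O(n^{-c}\varrho)$, so its sum is $O(\varrho)$.

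4. If $\beta=\infty$, use (A). Then $y(\eta)\lesssim\log n$, and the penalties sum to $O(\sqrt{\log n}\,w_J)$.

This proves (9). It also shows that $\sqrt{Dy}/n\lesssim\ell_n\varrho=o(1/\log n)$, so the chosen alignments are admissible. Proposition 4.2 and (6) now give
$$\Big\|\widetilde T_r-T_r(f)-\sum_{j\le J}\Lambda_j\Big\|_{\mathbb P}\lesssim\ell_n\varrho .$$
Together with (8), this proves Theorem 4.3(i), and hence the upper bound of Theorem 3.2 for $\beta>1$.

If $\min(\mu,\nu)>1/2$, then $\ell_n\varrho=o(n^{-1/2})$ and $s>2r$. Thus $\sum_{j\le J}K_jf$ converges in $L^2$ to $(-\Delta_{\mathbb S^d})^rf$, up to an additive constant when $r=0$. The central limit theorem gives Theorem 4.3(ii). ∎

### 6.2. Lower bounds

We use the constrained risk inequality of [5] with mixtures, as in [10, 16]. Its restriction to bounded degree is the argument surveyed in [18].

**Lemma 6.1 (Comparison with a mixture).** *Let $F_0>0$ be the density of one observation under $(f_\circ,\mathrm{Id})$. Consider a prior on pairs $(f,\gamma)$ with $T_r(f)\ge T_r(f_\circ)+\Delta$. For two independent draws with observation densities $F,F'$, put*
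$$S=\int(F-F_0)(F'-F_0)/F_0 .$$
*Suppose that $\widehat T$ has root mean squared error $\varrho_0$ under $F_0$, and at most $\varrho_1$ on the support of the prior. Then*
$$\Delta\le\varrho_1+\Xi\varrho_0,\qquad \Xi^2=\mathbb E(1+S)^n\le\mathbb Ee^{nS}.$$
*If $\widehat T$ has degree at most $k$, one may take $\Xi^2=\sum_{i\le k}\binom ni\mathbb ES^i$.*

**Proof.** The mean of $\widehat T-T_r(f_\circ)$ under the mixture is at least $\Delta-\varrho_1$. By Cauchy–Schwarz, it is at most $\varrho_0$ times the $L^2(F_0^{\otimes n})$ norm of the mixture likelihood ratio. For an estimator of degree at most $k$, that ratio may be replaced by its Hoeffding components of order at most $k$. The component of order $i$ has squared norm $\binom ni\mathbb ES^i$. ∎

All motions below have the form $O_{\alpha(t)}$. Since $C^\beta$ is a Banach algebra, such a motion lies in $\Gamma_\beta$ when the $C^\beta$ norm of $\alpha$ is small enough.

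**Proof of the lower bounds in Theorems 3.2 and 3.3, and of Theorem 4.3(iii).**

*Step 1: the parametric term.* Fix a small $u>0$. Since $T_r(f_u)$ is a positive multiple of $u^2$, comparing $f_u$ with $f_{u-n^{-1/2}}$ at rest gives $\Delta\asymp n^{-1/2}$ and $S\lesssim1/n$.

*Step 2: jitter.* This step is needed only for $\beta\le1$. Let $\delta=cN^{-\beta}$ and
$$\chi_\delta(x)=\arccos\big(e^{-\delta^2\cos^2(\pi x/2)}\big)\mathbf 1\{|x|\le1\},\qquad \alpha(t)=\sum_b\varepsilon_b\chi_\delta(Nt-b),$$
where the $\varepsilon_b$ are independent random signs. The map $y\mapsto\arccos e^{-y^2}$ is $\sqrt2$-Lipschitz. Hence $|\alpha|\lesssim\delta$, its Lipschitz constant is $O(\delta N)$, and $O_\alpha\in\Gamma_\beta$ for $c$ small.

At each time at most two bumps are active, and $\cos^2+\sin^2=1$ gives $\mathbb Ee^{\mathrm i\alpha(t)}=e^{-\delta^2}$. For $f=f_u$, the observation density is $1+u(x_1\cos\alpha(t)+x_2\sin\alpha(t))$. Its mean is the density of $f_\circ=f_{u\exp(-\delta^2)}$ at rest, and $\Delta\asymp\delta^2$.

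Split $S$ over the $N$ time intervals. The pieces are centred and bounded by $C\delta^2/N$. Those with even index are independent, as are those with odd index. Hoeffding's lemma and Cauchy–Schwarz give $\Xi^2\le\exp(Cn^2\delta^4/N)$. For $1\le\lambda\le\log n$, the choice $N=\lceil(n^2/\lambda)^{1/(4\beta+1)}\rceil$ yields
$$\Delta\asymp(\sqrt\lambda/n)^\mu,\qquad\Xi^2\le e^{C\lambda}.\tag{10}$$

*Step 3: random densities.* Let $L$ be a large integer. For $L\le k\le2L$, choose an orthonormal basis $(\phi_{k,l})_{l\le D_0}$ of the space of functions
$$\operatorname{Re}(x_1+\mathrm ix_2)^k\;p(x_3,\dots,x_{d+1}),\qquad\deg p\le L,$$
where $p$ is a real polynomial. Here $D_0=\binom{L+d-1}{d-1}$, and the total number of functions is $D_L=(L+1)D_0\asymp L^d$.

These functions have degree at most $3L$. Integration over the azimuth shows that they are orthogonal to all polynomials of degree less than $L$, and that
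$$\langle O_\alpha\phi_{k,l},\phi_{k',l'}\rangle=\cos(k\alpha)\,\mathbf 1\{(k,l)=(k',l')\}.$$

Take $f_\circ=1$ and $f=1+\tau\sum\varepsilon_{k,l}\phi_{k,l}$, with independent signs and $\tau^2D_L=c_0L^{-2s}$. For $c_0$ small, $T_s(f)\le M'$, and we may take $\Delta=c_0L^{-2(s-r)}$.

The addition formula gives $\sum\phi_{k,l}(x)^2\lesssim L^d$. The supremum of a polynomial of degree $3L$ is at most twice its maximum on a fixed net of $CL^d$ points. By Hoeffding's inequality,
$$\mathbb P\big(\|f-1\|_\infty>\min(1,M-1)\big)\lesssim L^de^{-cL^{2s}}.$$
We condition on the complementary event, so that $f\in\mathcal F_s$. This multiplies the expectation of any nonnegative function of $S$ by at most $4$. It also preserves the symmetry $\varepsilon\mapsto-\varepsilon$, so odd moments of $S$ vanish. We may therefore compute with unconditioned signs.

Let $\alpha$ be a random angle independent of the signs, and let primes denote independent copies. Put $\vartheta=\alpha-\alpha'$ and $\zeta=\varepsilon\varepsilon'$. Then
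$$S=\tau^2\sum_{k,l}\zeta_{k,l}\Theta_k,\qquad \Theta_k=\int_0^1\cos(k\vartheta(t))\,dt .$$
Averaging over $\zeta$, and then using Jensen's inequality over $k$, gives
$$\mathbb Ee^{nS}\le\max_k\mathbb E\exp\big(\tfrac12n^2\tau^4D_L\Theta_k^2\big),\qquad n^2\tau^4D_L\asymp n^2L^{-4s-d}.\tag{11}$$

*Step 4: steady spins and bounded degree.* Take $\alpha(t)=\omega t$ with $\omega$ uniform on $[0,\min(V,1)]$. These motions belong to every $\Gamma_\beta$. We have
$$|\Theta_k|\le\bar\Theta:=\min\{1,(L|\omega-\omega'|)^{-1}\},\qquad \mathbb E\bar\Theta^2\lesssim1/L .$$
Write $\lambda'=n^2\tau^4D_L$. By convexity, (11) is at most $1+Ce^{\lambda'/2}/L$. This is bounded for $L=\lceil C(n^2/\log n)^{1/(4s+d)}\rceil$ with $C$ large. Lemma 6.1 and Step 1 give the lower bound for $\beta=\infty$.

Khintchine's inequality gives $n^{2i}\mathbb ES^{2i}\lesssim(\lambda')^i/L$ for $1\le i\le q$. These quantities are bounded for $L=\lceil n^{2/(4s+d+1/q)}\rceil$. The last part of Lemma 6.1 completes the proof of Theorem 3.3.

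*Step 5: a multiscale motion.* Let $\beta<\infty$. Random displacements of size $1/L$ at a single time scale do not make $\mathbb E\Theta_k$ small enough. We therefore superpose many scales. The construction is in the spirit of the unpredictable paths of [3], which were used for detection lower bounds in [1].

Let $N\asymp L^{1/\beta}$ be a power of two, and put $N_i=2^{-i}N$. Let $I=\lfloor\epsilon\log_2N\rfloor$, where $\epsilon=(1-d\beta)/4$ if $\beta<1/d$ and $\epsilon=1/2$ otherwise. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. With independent $\xi_{i,b}$ uniform on $[-1,1]$, set
$$\alpha=\sum_{0\le i<I}\alpha_i,\qquad \alpha_i(t)=\frac{2^{1+i\beta/2}}L\sum_b\xi_{i,b}\,\chi(N_it-b).$$
The $C^\beta$ norm of $\alpha_i$ is $O(2^{-i\beta/2}N^\beta/L)$. Thus $O_\alpha\in\Gamma_\beta$ if $N^\beta/L$ is bounded by a small constant, which we arrange.

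Write $\vartheta_i=\alpha_i-\alpha_i'$, and let $\vartheta_{<i}$ and $\vartheta_{\ge i}$ denote partial sums. At each time, some bump of each level equals one. For $k\ge L$, the bound $|\sin x/x|\le1/|x|$ therefore gives $0\le\mathbb Ee^{\mathrm ik\vartheta_i(t)}\le2^{-2-i\beta}$. Consequently
$$c_i(k,t):=\mathbb Ee^{\mathrm ik\vartheta_{<i}(t)}\in\big[0,\ 4^{-i}2^{-\beta i(i-1)/2}\big].\tag{12}$$
In particular, $\mathbb E\Theta_k$ is smaller than any power of $1/N$.

Let $\mathcal G_i$ be generated by the variables of levels at least $i$. Then
$$\mathbb E[\Theta_k\mid\mathcal G_i]=\int_0^1c_i(k,t)\cos(k\vartheta_{\ge i}(t))\,dt .$$
Split $\mathbb E[\Theta_k\mid\mathcal G_i]-\mathbb E[\Theta_k\mid\mathcal G_{i+1}]$ over the $N_i$ intervals of length $1/N_i$. Given $\mathcal G_{i+1}$, the pieces are centred, bounded by $2\cdot4^{-i}/N_i$, and independent within each parity class. By Hoeffding's inequality, the difference has sub-Gaussian norm $O(4^{-i}N_i^{-1/2})$. Summing over $i$ gives
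$$\mathbb E\exp(cN\Theta_k^2)\le2.\tag{13}$$

Choose $L=\lceil(n^2/\lambda)^{1/(4s+d+1/\beta)}\rceil$. Then
$$n^2\tau^4D_L/N\lesssim\lambda,\qquad\Delta\asymp(\sqrt\lambda/n)^\nu.\tag{14}$$
For a small constant $\lambda$, (11) and (13) show that $\Xi$ is bounded. With Step 1 and (10) for $\lambda=1$, this completes the proof of Theorem 3.2.

*Step 6: larger signals when $\beta<1/d$.* We show that the same prior satisfies
$$\mathbb Ee^{nS}\lesssim e^{C\lambda}\qquad\text{for }1\le\lambda\le\log n.\tag{15}$$
Write $S=\int_0^1\Psi(\vartheta(t))\,dt$, where $\Psi(\alpha)=\tau^2\sum\zeta_{k,l}\cos(k\alpha)$. Split $S=\sum_bS_b$ over the $N_{I-1}\ge N^{1-\epsilon}$ intervals of the coarsest level. Given $\zeta$, the $S_b$ are independent within each parity class. By (14) and $D_L\asymp N^{d\beta}$,
$$n|S_b|\le\frac{n\tau^2D_L}{N_{I-1}}\lesssim\sqrt\lambda\,N^{\epsilon-(1-d\beta)/2}\to0 .$$
By (12), $n|\mathbb E[S\mid\zeta]|\le1$. Cauchy–Schwarz and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ now give
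$$\mathbb E[e^{nS}\mid\zeta]\le e^{1+2Q(\zeta)},\qquad Q(\zeta)=n^2\sum_b\mathbb E[S_b^2\mid\zeta].$$
The function $Q$ is a nonnegative quadratic form on $\mathbb R^{D_L}$. We bound its trace and its operator norm.

Take $t,t'$ in the same coarse interval. Assign them the index $i=0$ if $|t-t'|<2/N$, and otherwise the index $i\le I-1$ with $2^i\le N|t-t'|<2^{i+1}$. No bump of level less than $i$ is active at both times. Hence $\vartheta_{<i}(t)$, $\vartheta_{<i}(t')$ and $\mathcal G_i$ are independent. Set
$$\Psi_{i,t}(\alpha)=\tau^2\sum\zeta_{k,l}\,c_i(k,t)\cos(k\alpha),\qquad m_i(\zeta)=\sup_t\mathbb E\big[\Psi_{i,t}(\vartheta_{\ge i}(t))^2\big],$$
with $\zeta$ held fixed. Conditioning on $\mathcal G_i$ and using Cauchy–Schwarz gives $\mathbb E[\Psi(\vartheta(t))\Psi(\vartheta(t'))]\le m_i(\zeta)$. The pairs with index $i$ have measure at most $2^{i+2}/N$, so
$$Q(\zeta)\le\frac{4n^2}N\sum_{i<I}2^im_i(\zeta).$$

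If $\zeta$ is a coordinate vector, (12) gives $m_i\le16^{-i}\tau^4$. Therefore $\operatorname{tr}Q\lesssim\lambda$.

For general $\zeta$, note that $\vartheta_{\ge i}(t)$ contains an independent summand uniform on $[-B/L,B/L]$, where $B=2^{1+(I-1)\beta/2}$ and $n^c\le B\le L$. Its density modulo $2\pi$ is thus at most $L/(2B)$. Parseval's identity gives
$$m_i(\zeta)\le\frac L{2B}\,\pi\tau^416^{-i}\sum_k\Big(\sum_l\zeta_{k,l}\Big)^2\lesssim\frac{16^{-i}\tau^4D_L}B\,|\zeta|^2 .$$
Hence $\|Q\|\lesssim\lambda/B\to0$.

Finally, let $Z$ be a standard Gaussian vector. Writing $e^{2Q(\zeta)}=\mathbb E_Ze^{2\langle Z,Q^{1/2}\zeta\rangle}$ and averaging over the signs, we get
$$\mathbb Ee^{2Q(\zeta)}\le\mathbb Ee^{2Q(Z)}=\det(\mathrm{Id}-4Q)^{-1/2}\le e^{4\operatorname{tr}Q}.$$
This proves (15).

*Step 7: the price of adaptation.* In Steps 2 and 3, the reference distribution is some $f_u$ at rest. The hypothesis of Theorem 4.3(iii) therefore gives $\varrho_0\lesssim n^{-1/2}$. Take $\lambda=c\log n$. By (10) or (15), $\Xi\varrho_0\lesssim n^{-1/2+Cc}$. For $c$ small, this is $o(\Delta)$ whenever the corresponding exponent is less than $1/2$.

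Lemma 6.1 now gives the lower bound $(\sqrt{\log n}/n)^\mu$ if $\mu<1/2$, and the lower bound $(\sqrt{\log n}/n)^\nu$ if $\nu<1/2$ and $\beta<1/d$. For $\beta>1/d$, the third term of $\psi_n$ is supplied by Theorem 3.2. Terms with exponent at least $1/2$ are negligible, because $\min(\mu,\nu)<1/2$. ∎
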